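\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Limits of Policy Gradient Methods for Markovian Jump Linear Quadratic Control without Mode Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods converge globally for quadratic control of Markovian jump linear systems (MJLS) when the controller sees the operating mode. We determine how much of this survives when the mode is hidden and one state-feedback gain must serve all modes. Let $\delta$ measure the distance of the mode chain from independent switching, and let $\kappa$ be the normalized cost of the initial gain. Exact global convergence holds up to $\delta\asymp\kappa^{-1}$ and no further. From there to $\delta=\kappa^{-1/2}$, the worst-case ratio between the cost reached by policy gradient and that of the best gain is
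\[
\sqrt{1+\Theta(\delta^4\kappa^3)},
\]
so near-optimality ends at $\delta\asymp\kappa^{-3/4}$. A system with two states, two inputs and two modes attains this ratio. A Riccati iteration stays near-optimal up to $\delta\asymp\kappa^{-1/2}$. This exponent is also optimal, since beyond it approximating the best cost is NP-hard, even with four modes and a stabilizing initial gain.
\end{abstract}

\section{Introduction}
A plant can change abruptly when an actuator fails or a network link drops. MJLS describe such changes by letting a Markov chain $\omega(t)$ select the system matrices \cite{CFM}. If $\omega(t)$ is measured, the controller can use a separate gain in every mode, and policy gradient finds the optimal gains \cite{JHD}. Bhadu, Rathod and De \cite{BRD} propose a model-free version of this method. They too assume that the mode is measured. They point to \cite{VCV} for the contrary case, and list restricted observation among their open questions.

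Their algorithm suggests that the assumption might be removable. It perturbs the gains of all modes by \emph{the same} random matrix. The sum of its mode-wise estimates is therefore, up to normalization, a gradient estimate for a single gain shared by all modes, and this sum can be formed without seeing the mode. We ask how far global convergence extends to such a shared gain. We grant the method exact gradients, so the obstructions we find are not due to a shortage of samples.

\subsection{Our work}
Two numbers govern the answer:
\begin{equation}\label{eq:par}
\delta=\max_{i,j}\Big|\frac{p_{ij}}{\pi_j}-1\Big|,
\qquad
\kappa(K)=\frac{C(K)}{\sigma_{\min}(\Sigma)\,\Lambda_{\min}(Q)} .
\end{equation}
Here $p_{ij}$ are the transition probabilities, $\pi$ is the initial mode distribution, $\Sigma=\E x_0x_0^\top$, and $C(K)$ is the cost of the gain $K$. We call $\delta$ the \emph{memory} of the chain. It vanishes exactly when the modes are i.i.d.

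We first bound the cost of every stationary point in terms of these two numbers alone. We then construct systems that attain the bound up to constants. Finally we find the memory level beyond which, unless P${}={}$NP, no efficient method succeeds.

\subsection{Summary of contributions}
Suppose that the initial gain satisfies $\kappa(K_0)\le\kappa$.
\begin{itemize}
\item Policy gradient converges to the best gain if $\delta\le1/(6\kappa)$. It can fail to do so at $\delta=150/\kappa$ (Theorems \ref{thm:up} and \ref{thm:low}).
\item For $150/\kappa\le\delta\le\kappa^{-1/2}$, its worst-case approximation ratio is $\sqrt{1+\Theta(\delta^4\kappa^3)}$, with absolute constants (the same theorems).
\item Every stationary chain that is not i.i.d.\ admits a system on which policy gradient is trapped (Proposition \ref{prop:all}).
\item With a known model, the ratio $1+O(\delta^2\kappa)$ is efficiently attainable for $\delta^2\kappa\le1/4$. For every $\gamma>0$, a constant ratio is NP-hard to attain at $\delta=\kappa^{-1/(2+\gamma)}$ (Theorems \ref{thm:ric} and \ref{thm:np}).
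\end{itemize}

\subsection{Related works}
Global convergence of policy gradient was proved for LQR in \cite{FGKM} and for MJLS with observed modes in \cite{JHD}. Hidden i.i.d.\ switching is a form of multiplicative noise. It is solved by a Riccati equation \cite{DK}, and policy gradient converges globally under multiplicative noise \cite{GES}. This corresponds to our case $\delta=0$. For hidden Markov switching, \cite{VCV,VBCV,DH} develop optimality conditions and iterative design methods, and \cite{DH} leaves convergence guarantees open. We know of no earlier threshold or matching bounds in terms of the memory of the chain.

Other work treats one gain for several plants that never switch. There, global convergence holds if the plants are very close to each other \cite{FLMP}, and a two-plant example with a spurious local minimum appears in \cite{SBM}. We put no restriction on the distance between the modes, and our traps occur for chains that are almost i.i.d.

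NP-hardness is known for feedback with interval constraints on the gain \cite{BT}, for simultaneous stabilization by static output feedback \cite{TO}, and recently for unrestricted static output feedback \cite{Lof}. In our hard instances the whole state is measured, the gain is unconstrained, and the chain has four modes and mixes exactly in two steps.

We borrow several ideas. The cost identity behind Lemma \ref{lem:cost} is that of \cite{FGKM,JHD}, combined with the classical convexity of the cost in the input process. Bounding stationary points through approximate closure under policy improvement is due to Bhandari and Russo \cite{BR}. Algorithm-2 uses the Riccati recursion for a mode observed with one step of delay \cite{MMB}. Our examples rest on signalling through the state, the source of nonconvexity in Witsenhausen's problem \cite{Wit}.

\section{Preliminaries and Background}
\subsection{Notation}
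We write $|x|$ for the Euclidean norm of a vector and $\|M\|$ for the operator norm of a matrix. For a tuple $V=(V_1,\dots,V_{N_s})$ let
\[
\bar V=\sum_j\pi_jV_j,\qquad \cE_i(V)=\sum_jp_{ij}V_j,\qquad \Lambda_{\min}(V)=\min_j\sigma_{\min}(V_j).
\]
Let $\cH_t$ be the $\sigma$-field generated by $x_0,\omega(0),\dots,\omega(t-1)$, and put $V_{[t]}=\E[V_{\omega(t)}\mid\cH_t]$. Thus $V_{[0]}=\bar V$ and $V_{[t]}=\cE_{\omega(t-1)}(V)$ for $t\ge1$. If all $V_j\succeq0$, then
\begin{equation}\label{eq:sand}
(1-\delta)\bar V\preceq V_{[t]}\preceq(1+\delta)\bar V .
\end{equation}
A process $f$ is \emph{causal} if each $f_t$ is $\cH_t$-measurable. For processes we write $\langle f,g\rangle=\E\sum_tf_t^\top g_t$, $\|f\|^2=\langle f,f\rangle$ and $(Vf)_t=V_{[t]}f_t$.

\subsection{Markovian Jump Linear Systems}
The system and its cost are
\begin{equation}\label{eq:sys}
x_{t+1}=A_{\omega(t)}x_t+B_{\omega(t)}u_t,\qquad
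C=\E\sum_{t\ge0}\big(x_t^\top Q_{\omega(t)}x_t+u_t^\top R_{\omega(t)}u_t\big),
\end{equation}
with $x_t\in\mathbb R^d$. The chain starts from $\pi$ and is independent of $x_0$. As in \cite{BRD}, we assume $Q_i,R_i,\Sigma\succ0$ and $\pi_i>0$. A \emph{trajectory from time $s$} is a pair of causal square-summable processes $(y_t,u_t)_{t\ge s}$ obeying the dynamics. Its cost, and inner products involving it, are summed over $t\ge s$.

\subsection{Problem Setup}
We minimize the cost $C(K)$ of $u_t=-Kx_t$ over a single matrix $K$. We use the following facts from \cite[Section II and Lemmas 1--3]{JHD}, restricted to equal gains. The cost is finite exactly when $K$ is mean-square stabilizing. It is smooth on that set and has compact sublevel sets. With $\Gamma_i=A_i-B_iK$, define
\begin{gather*}
P_i=Q_i+K^\top R_iK+\Gamma_i^\top\cE_i(P)\Gamma_i,\\
L_i=R_iK-B_i^\top\cE_i(P)\Gamma_i,\qquad \Psi_i=R_i+B_i^\top\cE_i(P)B_i .
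\end{gather*}
If $x$ is the closed-loop state process, then
\begin{equation}\label{eq:grad}
C(K)=\tr(\bar P\Sigma),\qquad \nabla C(K)=2\,\E\sum_tL_{[t]}x_tx_t^\top .
\end{equation}
Let $K^*$ be a minimizer, with cost $C^*$, Lyapunov tuple $P^*$ and $\kappa^*=\kappa(K^*)\ge1$. Optimality always refers to this best shared gain.

The bounds in \cite{JHD,BRD} involve $C(K)/(\mu\Lambda_{\min}(Q))$, where $\mu=\sigma_{\min}(\Sigma)\min_i\pi_i$. This number is at least $\kappa(K)$, and at most $4\kappa(K)$ in Theorems \ref{thm:low} and \ref{thm:np}. Our exponents are therefore the same for either normalization.

\section{The Algorithms and Their Limits}
\subsection{Description of the algorithms}
\paragraph{Algorithm-1 (policy gradient with a shared gain).}
Start from a stabilizing $K_0$ and repeat one of the updates
\[
K\leftarrow K-\eta\nabla C(K)\qquad\text{or}\qquad K\leftarrow K-\eta\nabla C(K)\chi_K^{-1},
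\]
where $\chi_K=\E\sum_tx_tx_t^\top$.

\medskip
Let $\cS(K_0)$ be the connected component of $K_0$ in $\{K:C(K)\le C(K_0)\}$. The Hessian of $C$, $\chi_K$ and $\chi_K^{-1}$ are bounded on this compact set. By the usual descent lemma, for small enough $\eta$ the segments between iterates stay in $\cS(K_0)$, the cost does not increase, and every limit point is stationary. We always assume such a step size.

\paragraph{Algorithm-2 (Riccati iteration with a known model).}
Fix $\eps>0$ and start from $S_1=\dots=S_{N_s}=0$.
\begin{enumerate}
\item Define the quadratic forms
\[
M_j(x,u)=x^\top Q_jx+u^\top R_ju+(A_jx+B_ju)^\top S_j(A_jx+B_ju).
\]
\item Compute $S_i'$ from $x^\top S_i'x=\min_u\sum_jp_{ij}M_j(x,u)$.
\item If $S_i'\preceq S_i+\eps\Lambda_{\min}(Q)I$ for all $i$, return the gain $\hat K$ for which $u=-\hat Kx$ minimizes $\sum_j\pi_jM_j(x,u)$. Otherwise set $S\leftarrow S'$ and go to step 1.
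\end{enumerate}

\subsection{Approximation and Perturbation Analysis}
Three lemmas lead to the upper bounds. All proofs are in the Appendix. The first lemma limits the value of knowing the previous mode.

\begin{lemma}\label{lem:mem}
Let $P,L,\Psi$ be any tuples for which each quadratic form $y^\top P_iy+2v^\top L_iy+v^\top\Psi_iv$ is nonnegative. Then for all $i,v,y$,
\[
|v^\top(\cE_i(L)-\bar L)y|\le\delta\,(v^\top\bar\Psi v)^{1/2}(y^\top\bar Py)^{1/2}.
\]
\end{lemma}

Now fix a stationary point $K$ with state process $x$. Rescale $x_0$ and $(Q,R)$ so that $\sigma_{\min}(\Sigma)=\Lambda_{\min}(Q)=1$, and change the input coordinates so that $\bar\Psi=I$. This preserves stationarity, $\kappa(\cdot)$ and all cost ratios, and it makes $C=\kappa(\cdot)$. Put
\[
Z=\E\sum_tx_t^\top\bar Px_t,\qquad \theta=\delta\sqrt Z,\qquad \beta=8\theta+\sqrt2 .
\]

\begin{lemma}\label{lem:res}
We have $\theta\le\delta\kappa(K)$, $\|Lx\|\le\theta$, and $\|L_{[t]}\|\le2\theta$ for every $t$ and every mode history.
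\end{lemma}

With observed modes, stationarity forces $L=0$. Lemma \ref{lem:res} is what remains of this fact. The next lemma compares $K$ with an arbitrary competitor.

\begin{lemma}\label{lem:cost}
Let $\delta\le1/2$. Let $(y,u)$ be a trajectory from time $s$ with cost $J$, and put $v=-u-Ky$. Then $\|v\|\le\beta\sqrt J$. If also $y_s=x_s$, there is a number $D\ge0$ such that
\[
J-\E x_s^\top P_{[s]}x_s=D^2+2\langle v,Lx\rangle,\qquad \|y-x\|\le D,\qquad \|v\|\le\beta D .
\]
\end{lemma}

\subsection{Convergence and non-convergence of Algorithm-1}

\begin{theorem}[Main result, upper bound]\label{thm:up}
Let $K$ be a stationary point of $C$ with $\kappa(K)\le\kappa$.
\begin{enumerate}
\item[(a)] If $\delta\kappa\le1/6$, then $K$ is the unique global minimizer.
\item[(b)] In all cases, $C(K)\le\sqrt{1+(800\,\delta^2\kappa^{3/2})^2}\;C^*$.
\end{enumerate}
Both statements apply to every limit point of Algorithm-1 when $\kappa(K_0)\le\kappa$.
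\end{theorem}

\begin{theorem}[Main result, lower bound]\label{thm:low}
Let $150/\kappa\le\delta\le\kappa^{-1/2}$. There are a system with two states, two inputs, two modes, memory $\delta$ and $Q_i=R_i=\Sigma=I$, and a gain $K_0$ with $\kappa(K_0)<\kappa$, such that
\[
C(K)\ge\sqrt{1+(\delta^2\kappa^{3/2}/500)^2}\;C^*\qquad\text{for all }K\in\cS(K_0).
\]
In particular, this holds for every iterate of Algorithm-1.
\end{theorem}

Theorem \ref{thm:low} uses a symmetric two-mode chain. Without the quantitative claim, any chain with memory will do.

\begin{proposition}\label{prop:all}
Fix a chain started in a positive stationary distribution. Algorithm-1 reaches the optimal cost for all systems and all stabilizing initial gains if and only if the modes are i.i.d.
\end{proposition}

\subsection{The limit for all efficient algorithms}
The exponent $3/4$ is a limitation of local search. A different method tolerates more memory.

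\begin{theorem}\label{thm:ric}
If $\delta^2\kappa^*\le1/4$ and $0<\eps<1/2$, Algorithm-2 stops within $1+2N_s\kappa^*/\eps$ passes, and
\[
C(\hat K)\le\frac{C^*}{1-2\delta^2\kappa^*-\eps}.
\]
\end{theorem}

Each pass takes polynomially many arithmetic operations. At $\delta=\kappa^{-2/3}$, for instance, Algorithm-1 can lose a factor of order $\kappa^{1/6}$, while Algorithm-2 with $\eps=\kappa^{-1/3}$ loses only $1+O(\kappa^{-1/3})$. The exponent in the condition $\delta^2\kappa^*\le1/4$ cannot be improved.

\begin{theorem}\label{thm:np}
Consider four-mode systems with rational data, $Q_i=I$, $R_i=I$, $\Sigma=I$, a mode-independent $B$, and the chain \eqref{eq:chain} below, which has memory $\delta$.
\begin{enumerate}
\item[(a)] For every fixed rational $\delta\in(0,1)$, it is NP-hard to decide whether a stabilizing gain exists.
\item[(b)] For every fixed $\gamma>0$, it is NP-hard to approximate $C^*$ within a factor $d$. This holds even if $1/\delta$ is polynomial in $d$ and the input includes a stabilizing $K_0$ with $\kappa(K_0)\le\delta^{-2-\gamma}$.
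\end{enumerate}
\end{theorem}

The cost of a rational gain is found by solving linear equations. Hence it is also NP-hard to find a gain within a factor $d$ of optimal.

\section{Examples}
In this section and the corresponding proofs, $x,y,z,r$ denote scalar state coordinates and $u,w$ denote scalar inputs.

\subsection{A trap with two states, two inputs and two modes}
Let $\omega(t)=\xi_t\in\{\pm1\}$, with $\pi$ uniform and $p_{ij}=(1+\delta ij)/2$. The system for Theorem \ref{thm:low} is
\begin{equation}\label{eq:trap}
x_{t+1}=\xi_t(ax_t-bw_t)-u_t,\qquad z_{t+1}=w_t,
\end{equation}
where $h=\kappa-1$, $a=\sqrt{1-1/h}$ and $b=\delta^2\sqrt h/20$. The initial gain $K_0$ is
\begin{equation}\label{eq:K0}
w=-\frac{2}{\sqrt h}\,x,\qquad u=-\frac{\delta\sqrt h}{2}\,z .
\end{equation}

\subsection{Hard instances with four modes}
Let $\omega(t)=(\xi_t,\zeta_t)\in\{\pm1\}^2$, with $\pi$ uniform and
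\begin{equation}\label{eq:chain}
p_{(\xi,\zeta),(\xi',\zeta')}=(1+\delta\zeta\xi')/4 .
\end{equation}
On scalar causal square-summable processes define
\[
(Tf)_{t+1}=f_t,\qquad (Nf)_{t+1}=\zeta_tf_t,\qquad (Wf)_{t+1}=\xi_tf_t,
\]
each with value $0$ at time $0$. Put $G_j=NT^jNT$ for $j\ge1$.

Take affine forms $\ell_1,\dots,\ell_m$ on $\mathbb R^n$, and let $\ell_l(w,x)$ be $\ell_l(w)$ with its constant term multiplied by $x$. The system has inputs $w_j,u_j$ for $j\le n$, parameters $a,\eps>0$, and the following update rules for times $t\ge1$:
\begin{equation}\label{eq:hard}
\begin{gathered}
y_j=TG_jx,\qquad z_j=N(G_jw_j+G_{n+j}x),\qquad r_j=Wy_j-Tu_j,\\
x=aT\Big[\sum_jG_jr_j+\frac\delta2\sum_jG_{n+j}w_j+\delta\eps\sum_lG_{2n+l}\,\ell_l(w,x)\Big].
\end{gathered}
\end{equation}
Each occurrence of a term $G_jf$ is realized by its own delay line, whose $j+3$ coordinates are $Tf,NTf,TNTf,\dots,G_jf$. The state consists of these coordinates and $x,y_j,z_j,r_j$. This is an MJLS with $3n\le d=O((n+m)^2)$. Inputs enter only through $T$, so $B$ does not depend on the mode.

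\medskip\noindent\textbf{Remarks}
\begin{itemize}
\item In \eqref{eq:trap}, the input $w=gx$ stores the previous state in $z$. Since $x_{t-1}\approx\xi_{t-1}x_t$, the input $u$ can then cancel the predictable part of $\xi_tx_t$. This works for either sign of $g$, but not for $g=0$, which creates a ridge in the cost. Only $g>0$ also damps $x$, and $K_0$ lies on the wrong side.
\item Informally, the ridge has relative height $\delta^2\kappa$ and width $\kappa^{-1/2}$. It can therefore hold back a slope of $\delta^2\kappa^{3/2}$, which explains the exponent $3/4$.
\item System \eqref{eq:hard} has $n$ such sign choices, coupled through the forms $\ell_l$.
\end{itemize}

\section{Conclusion}
Without mode observation, exact convergence of policy gradient ends at $\delta\asymp\kappa^{-1}$, and its near-optimality ends at $\delta\asymp\kappa^{-3/4}$. Unless P${}={}$NP, efficient approximation ends at $\delta=\kappa^{-1/2+o(1)}$. Our statements concern static gains and exact gradients, and we make no finite-sample claim. Theorem \ref{thm:low} does not cover restarts or steps that jump between components of a sublevel set, though Theorem \ref{thm:np} applies to any polynomial-time method. The best constants, and the exact ratio of Algorithm-1 for $\delta>\kappa^{-1/2}$, remain open.

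\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:mem}]
Nonnegativity gives $|v^\top L_jy|\le(v^\top\Psi_jv)^{1/2}(y^\top P_jy)^{1/2}$. Multiply by $|p_{ij}-\pi_j|\le\delta\pi_j$, sum over $j$, and apply Cauchy--Schwarz.
\end{proof}

The tuples of a stabilizing gain satisfy the hypothesis of Lemma \ref{lem:mem}. Indeed, for $u=-Ky-v$ and $y^+=A_iy+B_iu$, expansion gives
\begin{equation}\label{eq:step}
y^\top Q_iy+u^\top R_iu+(y^+)^\top\cE_i(P)y^+=y^\top P_iy+2v^\top L_iy+v^\top\Psi_iv .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:res}]
Since $\Sigma\succeq I$ and $Q_i\succeq I$, we have $\|\bar P\|\le\kappa(K)$ and $\|x\|^2\le\kappa(K)$. The term $t=0$ of $Z$ equals $\kappa(K)$. Hence $\kappa(K)\le Z\le\kappa(K)^2$, which gives the first claim.

Let $\Delta_t=L_{[t]}-\bar L$. Lemma \ref{lem:mem} with $\bar\Psi=I$ gives $|\Delta_ty|^2\le\delta^2y^\top\bar Py$. Thus $\|\Delta x\|\le\theta$ and $\|\Delta_t\|\le\theta$. By \eqref{eq:grad}, stationarity means that
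\begin{equation}\label{eq:stat}
\langle Ux,Lx\rangle=0\qquad\text{for every constant matrix }U .
\end{equation}
Taking $U=\bar L$ yields $\|Lx\|^2+\|\bar Lx\|^2=\|\Delta x\|^2\le\theta^2$. The term $t=0$ shows $\|\bar L\|\le\|\bar Lx\|\le\theta$. Therefore $\|L_{[t]}\|\le2\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Take expectations in \eqref{eq:step} with $i=\omega(t)$ and telescope:
\begin{equation}\label{eq:tel}
J=\E y_s^\top P_{[s]}y_s+2\langle v,Ly\rangle+\langle v,\Psi v\rangle .
\end{equation}
We have $\|y\|\le\sqrt J$, and $\Psi_{[t]}\succeq I/2$ by \eqref{eq:sand}. With Lemma \ref{lem:res}, this gives $J\ge\frac12\|v\|^2-4\theta\|v\|\sqrt J$. Hence
\[
\|v\|\le\big(4\theta+\sqrt{16\theta^2+2}\big)\sqrt J\le\beta\sqrt J .
\]
Now let $y_s=x_s$. The pair $(y-x,u+Kx)$ is a trajectory that starts at $0$ and has the same $v$. Let $D^2$ be its cost. Then $\|y-x\|\le D$, and $\|v\|\le\beta D$ by the first part. Subtracting \eqref{eq:tel} for this pair from \eqref{eq:tel} for $(y,u)$ gives the identity.
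\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}
It suffices to treat $\kappa=\kappa(K)$. We keep the normalization of Section 3.2.

\paragraph{Comparison from time $0$.}
Assume $\delta\le1/2$. Let $K+U$ be stabilizing, with state process $y$. Apply Lemma \ref{lem:cost} with $s=0$ and $v=Uy$. The term $t=0$ gives $\|U\|\le\|v\|\le\beta D$. By \eqref{eq:stat},
\[
|\langle v,Lx\rangle|=|\langle U(y-x),Lx\rangle|\le\theta\beta D^2 .
\]
So $C(K+U)-C(K)\ge(1-2\theta\beta)D^2$. If $\theta\le1/6$, then $2\theta\beta<0.92$, and $D>0$ whenever $U\ne0$. In that case $K$ is the unique global minimizer. Since $\theta\le\delta\kappa$ and $\kappa\ge1$, this proves (a).

For (b), put $\tau=\delta^2\kappa^*\sqrt\kappa$. The claim is equivalent to
\begin{equation}\label{eq:goal}
\kappa^2-(\kappa^*)^2\le(800\,\tau\kappa)^2 .
\end{equation}
This is clear if $\tau\ge1/800$ or $\theta\le1/6$. So assume $\tau<1/800$, which forces $\delta\le1/2$, and $\theta>1/6$, which gives $\beta\le17\theta$. Taking $K+U=K^*$ and using $|\langle v,Lx\rangle|\le\theta\beta D$, we get
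\begin{equation}\label{eq:gap}
\kappa-\kappa^*\le2\theta\beta D-D^2\le\theta^2\beta^2\le289\,\delta^4Z^2 .
\end{equation}
It remains to improve $Z\le\kappa^2$ to $Z\le6\kappa\kappa^*$.

\paragraph{Comparison from every time.}
For $s\ge0$, let $y^s$ start at $x_s$ at time $s$ and follow $K^*$. Put $v^s=(K^*-K)y^s$ and
\[
a_j=\sum_{s\ge0}\E|v^s_{s+j}|^2,\qquad
J_j=\sum_{s\ge0}\E\,(y^s_{s+j})^\top P^*_{[s+j]}\,y^s_{s+j}.
\]
Thus $J_j$ is the total cost of these trajectories from their $j$th steps onward. With $H=\frac32\kappa^*$ we have $P^*_{[t]}\preceq HI$. Hence $J_0\le H\kappa$ and
\[
J_j-J_{j+1}\ge\sum_s\E|y^s_{s+j}|^2\ge J_j/H,
\]
so $J_j\le e^{-j/H}H\kappa$. The first part of Lemma \ref{lem:cost}, applied to each tail, gives $\sum_{i\ge j}a_i\le\beta^2J_j$. Cauchy--Schwarz on consecutive blocks of length $\lceil H\rceil\le2H$ now yields
\[
\sum_j\sqrt{a_j}\le\sqrt{2H}\,\beta\sqrt{H\kappa}\sum_{l\ge0}e^{-l/2}\le5.4\,\beta\kappa^*\sqrt\kappa .
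\]
Sum the identity of Lemma \ref{lem:cost} over all $y^s$ and discard the terms $D^2$. For each fixed $j$, Cauchy--Schwarz bounds $\sum_s|\E(v^s_{s+j})^\top(Lx)_{s+j}|$ by $\theta\sqrt{a_j}$. Therefore
\[
\frac Z2\le\sum_s\E x_s^\top P_{[s]}x_s\le J_0+2\theta\sum_j\sqrt{a_j}\le\frac32\kappa\kappa^*+184\,\tau Z .
\]
As $184\tau<1/4$, we obtain $Z\le6\kappa\kappa^*$. Then \eqref{eq:gap} gives $\kappa-\kappa^*\le10404\,\tau^2\kappa$. Multiplying by $\kappa+\kappa^*\le2\kappa$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:low}}
Put $\phi=\delta^2h$. The hypotheses imply $h\ge22499$, $\phi\le1$ and $\delta h\ge149$. Write a general gain for \eqref{eq:trap} as
\[
w=gx+g'z,\qquad u=kx+k'z .
\]
Since $\Sigma=I$, we have $\kappa(K)=C(K)=C_x+C_z$, where $C_x$ and $C_z\ge1$ are the costs from the initial states $(1,0)$ and $(0,1)$.

\paragraph{Step 1: if $g=0$, then $C\ge\kappa$.}
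From $(1,0)$, the processes $w$ and $z$ vanish. Hence
\[
\E x_t^2=\E\prod_{s<t}(a^2+k^2-2ak\xi_s).
\]
A product of an odd number of the $\xi_s$ has mean zero by symmetry. A product of an even number has nonnegative mean, because the signs $\xi_s\xi_{s-1}$ are i.i.d.\ with mean $\delta$. Expanding gives $\E x_t^2\ge a^{2t}$, so $C_x\ge h$.

\paragraph{Step 2: $C(K_0)<\kappa$.}
From $(1,0)$, the gain \eqref{eq:K0} gives
\[
x_{t+1}=\alpha\xi_tx_t-\delta x_{t-1},\qquad x_{-1}=0,\qquad \alpha=a+\delta^2/10 .
\]
Note that $\alpha^2\le a^2+\delta^2/4$. Let $m_t=\E x_t^2$ and $c_t=\E[\xi_{t-1}x_tx_{t-1}]$, with $m_{-1}=c_0=0$. Then
\[
m_{t+1}=\alpha^2m_t-2\alpha\delta^2c_t+\delta^2m_{t-1},\qquad c_{t+1}=\alpha m_t-\delta^2c_t .
\]
Define $V_t=m_t+\delta^2m_{t-1}-\frac{2\alpha\delta^2}{1+\delta^2}c_t$. We have $V_0=1$. Also $V_t\ge0$, because $c_t^2\le m_tm_{t-1}$ and $\alpha\delta\le1$. The recursions give
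\[
V_t-V_{t+1}=\frac{1-\delta^2}{1+\delta^2}(1+\delta^2-\alpha^2)\,m_t
\ge\frac{1-\delta^2}{1+\delta^2}\cdot\frac{1+3\phi/4}{h}\,m_t .
\]
Summing over $t$ and using $\delta^2\le1/h$,
\[
C_x=\Big(1+\frac8h+\delta^2\Big)\sum_tm_t\le\frac{h+12}{1+3\phi/4}.
\]
From $(0,1)$, the first step costs $1+\phi/4$ and leads deterministically to $(\sqrt\phi/2,0)$. The chain is stationary, so $C_z=1+\phi/4+\phi C_x/4$. Thus
\[
C(K_0)=(1+\phi/4)(C_x+1)\le\frac{1+\phi/4}{1+3\phi/4}(h+14)<h,
\]
where the last inequality holds because $h\phi=(\delta h)^2>35$.

By Steps 1 and 2, the connected set $\cS(K_0)$ lies in the half-space $g<0$.

\paragraph{Step 3: if $g\le0$, then $C\ge1+h/(1+\phi)$.}
Take a stabilizing gain and start from $(1,0)$. Let $f=ax-bw$ and $q_t=\E[x_{t+1}\mid\cH_t]$. The conditional variance of $\xi_t$ is at least $1-\delta^2$, so
\[
\|x\|^2\ge1+(1-\delta^2)\|f\|^2+\|q\|^2 .
\]
Let $\hat x$ be the orthogonal projection of the process $x$ on the span of the process $z$. Since $\langle x,z\rangle=\langle q,w\rangle$ and $\|z\|=\|w\|$, we have $\|\hat x\|\le\|q\|$. Moreover $\langle x-\hat x,w\rangle=g\|x-\hat x\|^2\le0$. Hence $\langle x,w\rangle\le\|q\|\|w\|$, and
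\[
\|f\|^2\ge a^2\|x\|^2-2ab\|q\|\|w\|+b^2\|w\|^2\ge a^2\|x\|^2-\|q\|^2 .
\]
It follows that $\|x\|^2\ge1+(1-\delta^2)a^2\|x\|^2$. Therefore $C_x\ge\|x\|^2\ge h/(1+\phi)$.

\paragraph{Step 4: a better gain with $g>0$.}
Let $\lambda=bh=\delta^2h^{3/2}/20$, and let $s>1$ solve $s(s-1)=\lambda^2/8$. Take $u=0$ and $w=gx$ with $g=\lambda/(4s)<1$. Then $C_z=1$. Since $2a-bg\ge1$,
\[
C_x=\frac{1+2g^2}{1-(a-bg)^2}\le h\,\frac{1+2g^2}{1+\lambda g}=\frac hs .
\]

\paragraph{Step 5: the ratio.}
Steps 3 and 4 show that $C/C^*\ge\rho$ on $\cS(K_0)$, where
\[
\rho=\frac{1+h/(1+\phi)}{1+h/s}=1+\frac{s-1-\phi}{(1+\phi)(1+s/h)} .
\]
We have $s\le1+\lambda\le h$. We also have $s-1\ge2\phi$, because
\[
s(s-1)=\phi(\delta h)^2/3200\ge6\phi\ge2\phi(1+2\phi).
\]
Hence $\rho-1\ge(s-1)/8$ and $\rho+1\ge s/8$. Finally,
\[
\rho^2-1\ge\frac{s(s-1)}{64}=\frac{\delta^4h^3}{204800}\ge\frac{\delta^4\kappa^3}{500^2}.
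\]
\qed

\subsection{Proof of Proposition \ref{prop:all}}
If $\delta=0$, apply Theorem \ref{thm:up}(a). Otherwise choose a function $f$ of the mode with $\bar f=0$ such that $\phi_i=\cE_i(f)$ satisfies $\sum_i\pi_i\phi_i^2=1$. A multiple of a suitable centered indicator will do. Stationarity gives $\bar\phi=0$. Take identity cost weights and the five-state system
\[
x^+=0,\quad y^+=x,\quad z^+=\phi_\omega w,\quad s^+=x-w,\quad r^+=f_\omega y-u .
\]
Let $g$ be the coefficient of $x$ in $w$, and start from the unit vector $e$ of the coordinate $x$. Counting only $x_0,w_0,y_1,z_1,s_1,u_1,r_2$, the cost is at least
\[
c+2g^2+(1-g)^2+2\,\E(u_1-\phi_{\omega(0)}/2)^2,\qquad c=\tfrac32+\sum_i\pi_if_i^2 .
\]
This is at least $c+1$ for $g\le0$. For $g=0$ the input $u_1$ is deterministic, so the cost is at least $c+3/2$.

For $g\ne0$, the gain $w=gx$, $u=z/(2g)$ drives every state to zero in three steps. From $e$ it costs exactly $c+2g^2+(1-g)^2$, which is $c+1.23$ at $g=-1/10$ and $c+2/3$ at $g=1/3$. Take $\Sigma=ee^\top+\sigma I$ with $\sigma>0$ small, and let $K_0$ be the gain with $g=-1/10$. Then $\cS(K_0)\subset\{g<0\}$, where $C\ge c+1>C^*$. \qed

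\subsection{Proof of Theorem \ref{thm:ric}}
Normalize $\sigma_{\min}(\Sigma)=\Lambda_{\min}(Q)=1$, and note that $\delta\le1/2$.

The map $S\mapsto S'$ is monotone, so the iterates increase. If $S_j\preceq\cE_j(P^*)$ for all $j$, then $M_j(x,-K^*x)\le x^\top P_j^*x$, and so $S_i'\preceq\cE_i(P^*)$. By induction these bounds hold in every pass. In particular $\sum_i\tr S_i\le2N_s\kappa^*$. Each pass that does not stop raises this sum by more than $\eps$, which bounds the number of passes.

In the last pass write
\[
M_j(x,-\hat Kx-v)=x^\top P_jx+2v^\top L_jx+v^\top\Psi_jv .
\]
The choice of $\hat K$ gives $\bar L=0$ and $\bar P\preceq\bar P^*\preceq\kappa^*I$. By Lemma \ref{lem:mem} and \eqref{eq:sand},
\[
x^\top(\cE_i(P)-S_i')x=\max_v\big(-2v^\top\cE_i(L)x-v^\top\cE_i(\Psi)v\big)\le\frac{\delta^2}{1-\delta}x^\top\bar Px .
\]
Thus $\cE_i(P)\preceq S_i+(\eps+2\delta^2\kappa^*)I$. Let $c_t\ge|x_t|^2$ be the stage cost under $\hat K$. For $t\ge1$,
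\[
\E\big[c_t+x_{t+1}^\top S_{\omega(t)}x_{t+1}\big]\le\E\big[x_t^\top S_{\omega(t-1)}x_t\big]+(\eps+2\delta^2\kappa^*)\,\E c_t .
\]
For $t=0$ the left side equals $\tr(\bar P\Sigma)\le C^*$. Sum over a finite horizon and let the horizon grow. \qed

\subsection{Proof of Theorem \ref{thm:np}}
\paragraph{Step 1: a hard function.}
In positive 1-in-3 SAT we are given triples of distinct Boolean variables, and we ask for an assignment with exactly one true variable in each triple. This problem is NP-complete \cite{Sch}, \cite[LO4]{GJ}. Encode the variables as signs $g_1,\dots,g_{n-1}$ and add a sign $g_n$. Let the forms $\ell_l$ be
\[
g_i+g_j+g_k-g_n+2\quad\text{for each triple }\{i,j,k\},\qquad\text{and}\qquad g_n-1 .
\]
They have a common zero in $\{\pm1\}^n$ exactly when the instance is satisfiable. For $g\in\mathbb R^n$ put
\[
\Phi(g)=\sum_j\Big(\frac{1+g_j^2}{4}-\frac{g_j^2}{1+g_j^2}\Big)+\eps^2\sum_l\ell_l(g)^2 .
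\]
The $j$th term of the first sum equals $(1-g_j^2)^2/(4+4g_j^2)$, which is at least $(|g_j|-1)^2/4$. We always have $\Phi(-\mathbf 1)=4\eps^2$. If the instance is satisfiable, $\Phi$ vanishes at some sign vector.

Suppose it is not. Given $g$, let $\hat g$ be a nearest sign vector. Some $\ell_l(\hat g)$ is a nonzero even integer, and $\ell_l$ involves at most four variables. Cauchy--Schwarz gives
\[
2\le|\ell_l(g)|+\sum_{j\text{ in }\ell_l}|g_j-\hat g_j|\le\sqrt{(\eps^{-2}+16)\,\Phi(g)} .
\]
So in the unsatisfiable case
\begin{equation}\label{eq:no}
\inf\Phi\ge4\eps^2-64\eps^4 .
\end{equation}

We use the system \eqref{eq:hard} with these forms and $\eps\le1/8$. Write its parameter $a$ as
\[
a^{-2}=n(1-\delta^2/4)+\delta^2\tau,\qquad 0<\tau<1 .
\]
Then $1\le a^{-2}\le d$.

\paragraph{Step 2: a lower bound for every gain.}
The operators $T,N,W$ are isometries. The sign $\zeta_t$ is fair and independent of $(\cH_t,\xi_t)$, so the range of $N$ is orthogonal to the ranges of $T$ and $W$. Cancelling common left factors shows that the ranges of the $G_j$ are mutually orthogonal.

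Let $K$ be any stabilizing gain. Start with $x_0=1$ and all other coordinates zero, and put $g_j=\langle x,w_j\rangle/\|x\|^2$. Projection on $x$ gives
\[
\|w_j\|\ge|g_j|\,\|x\|,\qquad \|\ell_l(w,x)\|\ge|\ell_l(g)|\,\|x\| .
\]
Since $\E[\xi_t\mid\cH_t]=\delta\zeta_{t-1}$ for $t\ge1$, and $y_j$ vanishes at time $0$,
\[
\|r_j\|^2=\|x\|^2-2\delta\langle NG_jx,u_j\rangle+\|u_j\|^2 .
\]

Both $NG_jx$ and $z_j$ lie in the range of $N^2$. Every state coordinate other than $z_1,\dots,z_n$ is orthogonal to that range. Indeed, it is a sum of a pulse at time $0$ and elements of the ranges of $T$, $W$ and $NT$. For $i\ne j$, the coordinate $z_i$ is orthogonal to $NG_jx$ and to $z_j$ as well.

The input $u_j$ is a fixed linear combination of state coordinates. Hence $u_j=kz_j+u'$ for some number $k$, with $u'$ orthogonal to $NG_jx$ and $z_j$. We also have $\langle NG_jx,z_j\rangle=g_j\|x\|^2$ and $\|z_j\|^2=\|w_j\|^2+\|x\|^2$. Therefore
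\[
\|r_j\|^2\ge\big(1-2\delta kg_j+k^2(1+g_j^2)\big)\|x\|^2\ge\Big(1-\frac{\delta^2g_j^2}{1+g_j^2}\Big)\|x\|^2 .
\]
The summands in the update for $x$ are mutually orthogonal, so
\[
\|x\|^2\ge1+a^2\big[n(1-\delta^2/4)+\delta^2\Phi(g)\big]\|x\|^2 .
\]
Since $C(K)\ge\|x\|^2$, every stabilizing gain satisfies
\begin{equation}\label{eq:sound}
a^2\delta^2(\tau-\inf\Phi)\,C(K)\ge1 .
\end{equation}

\paragraph{Step 3: gains from sign vectors.}
Let $g\in\{\pm1\}^n$ satisfy $\Phi(g)<\tau$. Let $K_g$ be the gain $w_j=g_jx$, $u_j=\delta g_jz_j/2$, and put
\[
X^2=\frac1{a^2\delta^2(\tau-\Phi(g))}\ge1 .
\]
Substituting this gain in \eqref{eq:hard} expresses the update for $x$ as $\mathcal Gx$, where $\mathcal G$ is a strictly causal operator. For this gain the estimates of Step 2 are equalities for any causal square-summable process in place of $x$. Thus $\|\mathcal G\|^2=1-X^{-2}<1$.

Consider the graph of the closed loop, with one vertex per coordinate. Each coordinate other than $x$ feeds exactly one coordinate, with weight of modulus at most $1$. These links form a tree directed towards $x$. There are at most $d$ links out of $x$, each with weight of modulus at most $6$.

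Start from any unit coordinate vector. It sends one pulse of modulus at most $1$ along the tree, which reaches $x$ at a deterministic time $t_0$. Thus $x=f+\mathcal Gx$, with $f$ supported at $t_0$ and $\|f\|\le1$. The Neumann series shows that $x$ is square-summable. As $\mathcal Gx$ vanishes at all times up to and including $t_0$, we get $\|x\|^2\le1+\|\mathcal G\|^2\|x\|^2$, that is, $\|x\|\le X$.

Each of the at most $2d$ state and input coordinates therefore has norm at most $1+6dX\le7dX$. Summing over the $d$ initial vectors gives
\begin{equation}\label{eq:compl}
a^2\delta^2(\tau-\Phi(g))\,C(K_g)\le100\,d^4 .
\end{equation}
In particular, $K_g$ is stabilizing.

\paragraph{Step 4: choice of parameters.}
The dimension $d$ depends only on the formula. In both cases below, bisection finds in polynomial time a rational $a$ that puts $\tau$ in the stated interval.

For (a), take $\eps=1/8$ and $\tau\in[\eps^2,2\eps^2]$. A satisfiable instance has a stabilizing gain by \eqref{eq:compl}. For an unsatisfiable one, \eqref{eq:no} gives $\inf\Phi\ge3\eps^2>\tau$, and \eqref{eq:sound} excludes every gain.

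For (b), take $\eps=1/(50d^3)$ and $\tau\in[4\eps^2+\eps^4,\,4\eps^2+2\eps^4]$. By \eqref{eq:compl}, the gain $K_0=K_{-\mathbf 1}$ is stabilizing and
\[
\kappa(K_0)\le100\,d^5\eps^{-4}\delta^{-2}\le10^9d^{17}\delta^{-2}.
\]
Choose $1/\delta=(10^9d^{17})^{\lceil1/\gamma\rceil}$, so that $\kappa(K_0)\le\delta^{-2-\gamma}$. By \eqref{eq:no}--\eqref{eq:compl},
\[
a^2\delta^2C^*\le\frac{25d^4}{\eps^2}\ \text{ if the instance is satisfiable},\qquad
a^2\delta^2C^*\ge\frac1{66\eps^4}\ \text{ otherwise}.
\]
The second bound is more than $d^2$ times the first. An approximation of $C^*$ within a factor $d$ therefore decides satisfiability. \qed

\end{document}
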